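# Black-Box Limits on Trapdoored Matrices and Secure Delegated Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braverman and Newman use trapdoored matrices, built from LPN, to let a nearly linear-time client delegate products of a private matrix with vectors. We ask whether generic symmetric cryptography could replace LPN. We work with a random oracle and computationally unbounded adversaries, so our lower bounds apply to fully black-box constructions from one-way functions.

Fix a finite ring. Suppose that a large $m\times n$ trapdoored matrix has an $r$-bit trapdoor, at most a quarter of the matrix size, and that a multiplication reads $t$ oracle bits. We prove $t(r+m)=\Omega(m^2n/\lg^3 n)$. A square matrix with a nearly linear trapdoor therefore needs nearly quadratic time. For exponentially tall matrices over rings of size a power of two, we match the tradeoff in oracle queries up to the logarithmic factor. We also bound interactive protocols that hide an $n\times n$ matrix over a long stream of vectors. If the client stores at most a quarter of the matrix size, then a relative overhead $\eta\in[1/n,1]$ in total storage forces amortized client cost $\tilde\Omega(n/\eta)$. Over fields of size $2^{\lceil n\lg^2n\rceil}$, the client needs $\Omega(n^2)$ word accesses even with arbitrary polynomial storage.

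**Keywords:** Trapdoored Matrix, Delegation, Black-Box Separation, Random Oracle, Lower Bounds, Coded Caching

## 1 Introduction

A client that stores a private matrix $A$ on a server can hide it cheaply. It expands a short key into a pseudorandom matrix $M$ and uploads $A+M$. Computing with the hidden matrix is harder. The server can return $(A+M)v$, but the client must then subtract $Mv$, and regenerating $M$ is as expensive as the original product.

A *trapdoored matrix* removes this obstacle. It is a pseudorandom $M$ for which secret information makes $Mv$ quick to compute. Braverman and Newman [BN25] base their delegation protocols on this primitive, and Vaikuntanathan and Zamir [VZ26] introduced it independently. Under low-noise Learning Parity with Noise (LPN), both the trapdoor length and the multiplication time can be $n^{1+\epsilon}$ for any $\epsilon>0$.

The primitive involves only a secret key, so one might hope to build it from any one-way function, hash function or block cipher. Such a construction would free delegated linear algebra from structured assumptions. It would also have considerable freedom. The matrix could be an arbitrary function of hash values, the trapdoor could result from extensive preprocessing, and multiplication could choose its hash queries adaptively. An interactive protocol could also ask the server to do heavy cryptographic work.

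### 1.1 Our Contributions

We show that no fully black-box construction of square trapdoored matrices from one-way functions approaches the efficiency obtained from LPN. With a nearly linear trapdoor, regenerating the whole matrix is optimal up to logarithmic factors. In general, the trapdoor length or the multiplication time must be $\tilde\Omega(n^{3/2})$.

The reason is that about $1+r/m$ multiplications by random vectors, up to logarithmic factors, already read most of what the oracle knows about an $m\times n$ matrix with an $r$-bit trapdoor. If each multiplication is cheap, the matrix has low entropy and can be recognized without the oracle.

We then treat delegation itself, allowing state, any number of rounds, amortization, and polynomially many oracle queries by the server. Over every finite ring, when the client stores at most a quarter of the matrix size, client cost trades off against total storage. Over exponentially large fields, no polynomial amount of storage helps.

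Finally, we construct a scheme that attains our trapdoor–query tradeoff for exponentially tall matrices over rings of size a power of two. The best balanced cost per row in that regime is thus $\tilde\Theta(\sqrt n)$. The scheme saves oracle queries, but it does not save running time.

### 1.2 Related Work

Sotiraki [Sot16] proposed an early form of trapdoored matrices. Beyond [BN25, VZ26], constructions and candidates appear in [BCH+25, HL26, BJN26], and [BCH+25] gives delegation protocols in which the client keeps only a short key. We know of no published black-box lower bound for either task.

Our framework is that of Impagliazzo and Rudich [IR89]; see [RTV04] for definitions and [GGKT05] for efficiency bounds on other primitives. In a similar spirit, Lin, Mook and Wichs [LMW25] limit the usefulness of black-box cryptography for doubly efficient private information retrieval.

The closest results concern data structures. Chakraborty, Kamma and Larsen [CKL18] prove $tr=\Omega(n^3/\lg n)$ for a square matrix over $\mathbb F_2$ that is stored verbatim with $r$ extra bits, where $n\le r\le n^2/4$. The logarithm is removed for linear data structures in [NR20]. These results address the special case in which the entries of $M$ are themselves oracle bits. Clifford, Grønlund and Larsen [CGL15] prove nearly quadratic cell-probe bounds over exponentially large fields. Section 5.3 adapts their compression argument to a client that is helped by a server.

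Our entropy argument uses the self-correction of linear maps [BLR93] and the learning of frequent queries [IR89]. For nonadaptive queries its main step would be a form of Shearer's inequality [GLSS15]. To handle adaptivity we use a polynomial with small coefficients and a zero of high order at $1$, of the kind studied in [BEK99].

Our construction uses the decoding principle of coded caching [MN14], which was connected to Ruzsa–Szemerédi graphs in [STD17]. Its geometry, slabs in nearly orthogonal directions, comes from the graphs of [FLN+02].

## 2 Black-Box Delegated Computation

Let $R$ be a finite ring with identity and $|R|\ge2$. Write $b=\lg|R|$ and $\kappa=mb$. A product $Mv$ then takes $\kappa$ bits, and an $m\times n$ matrix takes $n\kappa$ bits. Entropies are in bits.

The oracle $O$ is a uniformly random function from a finite set $J$ of addresses to $\{-1,1\}$. Queries may be adaptive, and computation is free.

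**Definition 1 (Trapdoored-Matrix scheme).** An *$(r,t)$-scheme* is a pair of randomized oracle algorithms. $\mathsf{Gen}^O$ makes any number of queries and outputs $M\in R^{m\times n}$ and an $r$-bit trapdoor $Z$. $\mathsf{Mul}^O(Z,v)$ makes at most $t$ queries. For uniform $v\in R^n$, it outputs $Mv$ except with probability $1/128$, taken over $O$, $v$ and all coins.

In a delegation protocol, the client receives $A\in R^{m\times n}$ and runs an initialization with the server. In online step $i$ it receives $v_i$, interacts with the server, and should output $Av_i$. Both parties keep state between steps and may draw fresh coins.

**Definition 2 (Matrix-Vectors protocol).** A protocol has *size* $S\ge2$ if the client makes at most $S$ queries during initialization, the parties together make at most $S$ queries in each online step, and at least $S$ steps are supported. Run it on independent uniform $A,v_1,\dots,v_S$. Let $V$ consist of the $v_i$ and the honest server's coins, received messages and oracle answers. We require the following.

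- *Correctness:* each step errs with probability at most $1/(128n)$.
- *Privacy:* $(A,V)$ is within statistical distance $1/100$ of $(A',V)$, where $A'$ is an independent uniform matrix.

The *client cost* $t$ is the expected number of client queries per online step, averaged over the $S$ steps.

A protocol whose initialization and steps take fixed polynomial time, and which supports every polynomial number of steps, has polynomial size. Definition 2 does not charge for initialization or communication, and it does not ask that the vectors be hidden.

A construction from one-way functions is *fully black-box* if it is correct for every length-preserving function $f$ and has a reduction $B$ of the following kind. The algorithm $B$ runs in polynomial time, and for every $f$ and every possibly inefficient $D$ that breaks the construction, $B^{f,D}$ inverts $f$ with non-negligible probability. The output bits of a random $f$ form an oracle as above, with a call to $f$ charged by its output length.

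We use a standard observation [IR89]. Suppose that a distinguisher $D$ makes no oracle queries and has advantage at least a constant $\gamma>0$, averaged over $f$, for infinitely many $n$. For each such $n$, it has advantage at least $\gamma/2$ on a set of $f$ of measure at least $\gamma/2$. By the reverse Fatou lemma, it breaks the construction for a set of $f$ of positive measure. But $B^{f,D}$ makes polynomially many queries to $f$, so its inversion probability is negligible for almost every $f$. Such a $D$ therefore rules out a fully black-box construction. In particular, fully black-box protocols satisfy the privacy condition of Definition 2 for large $n$.

## 3 Three Lower Bounds and One Construction

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $mb\ge64$ and $r\le mnb/4$. If an $(r,t)$-scheme satisfies*
$$t\,(r+mb)\le c_0\,\frac{m^2nb^2}{\lg^3n},$$
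*then a computationally unbounded distinguisher that makes no oracle queries distinguishes $M$ from uniform with advantage at least $1/4$.*

**Corollary 1.** *Fix $R$. Every fully black-box construction of $n\times n$ trapdoored matrices from one-way functions has, for large $n$, either $r>n^2b/4$ or $t(r+n)=\Omega(n^3/\lg^3n)$. In particular:*

- *a trapdoor of length $n^{1+\epsilon}$, for fixed $0\le\epsilon<1$, forces $t=\tilde\Omega(n^{2-\epsilon})$;*
- *multiplication in time $\tilde O(n)$, as in Conjecture 1 of [BN25], forces $r=\tilde\Omega(n^2)$;*
- *in all cases, $\max(r,t)=\tilde\Omega(n^{3/2})$.*

The next two theorems do not assume that the protocol uses trapdoored matrices.

**Theorem 2.** *Let $mb\ge64$ and $r\ge0$. Consider a protocol of size $S$ in which, between steps, the client's state occupies at most $mnb/4$ bits and the two states together occupy at most $mnb+r$ bits. Then*
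$$(t+1)(r+mb)=\Omega\!\left(\frac{m^2nb^2}{\lg^4S}\right).$$

For fixed $R$, $m=n$ and polynomial $S$, total storage $(1+\eta)n^2b$ with $1/n\le\eta\le1$ therefore forces $t=\tilde\Omega(n/\eta)$. By comparison, masking $A$ with an LPN-based trapdoored matrix gives $\eta=n^{\epsilon-1}$ and client time $n^{1+\epsilon}$.

The client in [BN25] retains $A$, so protocols of that shape fall outside Theorem 2. They are covered over large fields, in the following *word model*. Oracle answers are uniform words of $\lceil b\rceil$ bits. The client's state is an array of at most $S$ words. Reading one of these words counts as a query, both in $t$ and in the bound $S$ on an online step. The server's state is unrestricted.

**Theorem 3.** *Let $R$ be a field and $m=n$. Every protocol of size $S$ in the word model satisfies*
$$t+1=\Omega\!\left(n\cdot\min\left\{n,\frac{b}{\lg S}\right\}\right).$$

For $b=\lceil n\lg^2n\rceil$ and polynomial $S$ this is $\Omega(n^2)$, which local multiplication attains. Hence no fully black-box protocol from one-way functions can have a subquadratic client over all finite fields with polynomially long elements.

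**Theorem 4.** *Let $|R|$ be a power of two, let $k\ge2$ and $\lambda\ge1$ be integers, and let $m\ge(knb)^{6k^2nb}$. There is an error-free $(r,t)$-scheme with*
$$r\le2kmb+\lambda,\qquad t\le 4mnb/k,$$
*against which every $Q$-query distinguisher has advantage at most $Q2^{-\lambda}$. Its algorithms run in time polynomial in $m$ and $\lambda$.*

For $\lambda\le mb$ this gives $t(r+mb)=O(m^2nb^2)$. Theorem 1 is therefore tight up to $O(\lg^3n)$ for sufficiently tall matrices over these rings.

## 4 A Lower Bound for Trapdoored Matrices

Theorems 1 and 2 rest on one entropy bound. Let $(O,Z,M)$ be jointly distributed, with $O$ uniform and $M\in R^{m\times n}$. An *evaluator* is an oracle algorithm that takes $Z$, a vector $v$ and fresh coins. For an independent uniform $v$, it must output $Mv$ except with probability $1/128$.

A *record* of $N$ evaluations lists the inputs, coins and oracle answers of $N$ executions on independent uniform vectors, all with the same $O$ and $Z$. Together with $Z$, it determines the addresses that were queried.

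**Proposition 1.** *Let $\kappa\ge64$ and $I(O;Z)\le\rho$, and suppose that an evaluator makes at most $q$ queries. Let $d$ be the least positive integer with $4^d\ge256q/\kappa$, and put*
$$L=\lceil 2048\,d\,(1+\rho/\kappa)\rceil,\qquad N=16d^2L.$$
*A record $\Gamma$ of $N$ evaluations satisfies $H(M\mid Z,\Gamma)\le n\kappa/8$.*

The number $N=O(d^3(1+\rho/\kappa))$ depends only polylogarithmically on $q$. This will let the server make polynomially many queries in Theorem 2.

*Proof of Theorem 1.* Apply Proposition 1 to $\mathsf{Mul}$ with $\rho=r$ and $q=t$. The hypothesis gives $t\le c_0n\kappa$, so $d=O(\lg n)$. For small enough $c_0$ it also gives $Nt\le n\kappa/8$. The inputs and coins in $\Gamma$ are independent of $(M,Z)$, and its answers can be padded to $Nt$ bits. Hence
$$H(M)\le r+Nt+H(M\mid Z,\Gamma)\le n\kappa/2.$$

Let $p$ be the distribution of $M$, averaged over the oracle. The distinguisher accepts a matrix $X$ if $p(X)\ge2^{-3n\kappa/4}$. By Markov's inequality applied to $\lg(1/p(M))$, it accepts $M$ with probability at least $1/3$. It accepts at most $2^{3n\kappa/4}$ matrices, so it accepts a uniform matrix with probability at most $2^{-n\kappa/4}<1/12$. ∎

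Corollary 1 follows by the observation in Section 2. The rest of this section proves Proposition 1.

### 4.1 Two Tools

A random sign with mean $\beta$ has entropy $1-\varphi(\beta)$, where
$$\varphi(\beta)=\frac1{\ln2}\sum_{i\ge1}\frac{\beta^{2i}}{2i(2i-1)}.$$
Since $\varphi(1)=1$, we have $\beta^2/2\le\varphi(\beta)\le\beta^2$.

**Lemma 1.** *Let $I(O;W)\le\Delta$. A procedure is given $W$ and coins independent of $(O,W)$. At each step it idles or reads an address that it has not read before. Let $F_s$ be its knowledge before step $s$, and let $x_s$ be the answer, with $x_s=0$ if it idles. Then*
$$\sum_s\mathbb E\big[\mathbb E[x_s\mid F_s]^2\big]\le2\Delta.$$

*Proof.* Extend the procedure until it has read every address, which only adds nonnegative terms. It then makes exactly $|J|$ reads, and $F_s$ determines whether step $s$ is idle. By the chain rule,
$$\Delta\ge|J|-H(O\mid W)=|J|-\sum_sH(x_s\mid F_s)=\sum_s\mathbb E\,\varphi\big(\mathbb E[x_s\mid F_s]\big).$$
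Now use $\varphi(\beta)\ge\beta^2/2$. ∎

**Lemma 2.** *For each $d\ge1$ there is a polynomial $\Phi(z)=1+\sum_{i=1}^dc_iz^{i^2}$ with all $|c_i|\le2$ such that, for every integer $L\ge1$, $N=16d^2L$ and $\alpha\in[0,1]$,*
$$e^{-\alpha N/2}\,\Phi\big((1-\alpha)^L\big)^2\le4^{-d}.$$

The proof is a short calculation, given in Appendix A.

### 4.2 Proof of the Entropy Bound

If $Mv$ is still unpredictable given the record, then an observer who knows $Mv$ must see biased oracle answers whenever $Mv$ is recomputed. Linearity supplies many ways to recompute it, and their biases together would violate Lemma 1. The difficulty is that these computations overlap, at adaptively chosen addresses. We first discard the overlaps, and then use Lemma 2 to recover what was discarded.

Let $v$ be uniform and independent of $(O,Z,M,\Gamma)$. Put
$$Y=Mv,\qquad W=(Z,v,Y),\qquad\Delta=\rho+\kappa.$$
Then $I(O;W)\le I(O;Z)+H(Y)\le\Delta$.

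A *run* draws a uniform $w\in R^n$, executes the evaluator on $v+w$ and on $w$, and outputs the difference. It outputs $Y$ except with probability $1/64$. Let $\omega$ denote its coins, including $w$. Let $j_1,\dots,j_{2q}$ be the addresses it queries, padded with $\bot$.

Call step $s$ *new* if $j_s\ne\bot$ and $j_s$ was queried neither in $\Gamma$ nor earlier in the run. Put $a_s=O(j_s)$ if step $s$ is new, and $a_s=0$ otherwise. Let
$$G_s=(W,\Gamma,\omega,a_1,\dots,a_{s-1}).$$

Let $\alpha_s$ be the probability that an independent run, with the same $O$, $Z$ and $v$, has $j_s$ among its first $s$ addresses. Put $\alpha_s=0$ if $j_s=\bot$. Both $j_s$ and $\alpha_s$ are functions of $(O,Z,v,\omega)$. For integers $k\ge0$, define
$$B_{k,s}=\mathbb E\big[a_s(1-\alpha_s)^k\mid G_s\big],\qquad\|B_k\|^2=\sum_{s=1}^{2q}\mathbb E\big[B_{k,s}^2\big].$$

**Step 1: uncertainty requires bias.** We claim that
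$$H(Y\mid Z,v,\Gamma)\le\|B_0\|^2+\kappa/32.\tag{1}$$

Put $U=(Z,v,\Gamma,\omega)$. The variables $U,a_1,\dots,a_{s-1}$ determine whether step $s$ is new, and a new answer has entropy at most $1$. Therefore
$$I(Y;a_s\mid U,a_1,\dots,a_{s-1})\le\Pr[s\text{ is new}]-H(a_s\mid G_s)=\mathbb E\,\varphi(B_{0,s})\le\mathbb E\big[B_{0,s}^2\big].$$
The run's output is a function of $U$ and all the $a_s$. Fano's inequality gives
$$H(Y\mid U,a_1,\dots,a_{2q})\le1+\kappa/64\le\kappa/32.$$
Adding these bounds proves (1), because $\omega$ is independent of $(Y,Z,v,\Gamma)$.

**Step 2: bias without overlaps is small.** We claim that, for every $k\ge0$,
$$\|B_k\|^2\le\frac{2\Delta}{k+1}.\tag{2}$$

Consider a procedure that knows $W$. It first generates $\Gamma$, and then simulates $k+1$ independent runs in lockstep. In round $s$ it serves the $s$th query of each run in turn, reading the oracle only at addresses that it has not yet read.

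Fix one run and one round $s$. Let $F$ be the procedure's knowledge just before it serves this query. Let $x$ be the answer it reads, or $0$ if it reads nothing. Let $E$ be the event that no other run has $j_s$ among its first $s$ addresses.

All addresses of round $s$ are known when the round begins, so $F$ determines $E$. It also determines this run's $G_s$. On $E$ we have $x=a_s$. Finally, condition on everything except the other runs' coins. If $j_s\neq\bot$, then $E$ has conditional probability $(1-\alpha_s)^k$. Hence
$$B_{k,s}=\mathbb E[a_s\mathbf 1_E\mid G_s]=\mathbb E\big[\mathbf 1_E\,\mathbb E[x\mid F]\;\big|\;G_s\big].$$
By Jensen's inequality, $\mathbb E[B_{k,s}^2]\le\mathbb E\big[\mathbb E[x\mid F]^2\big]$. Summing over all rounds and all $k+1$ runs, and applying Lemma 1, proves (2).

**Step 3: extrapolation to $k=0$.** With $\Phi$ from Lemma 2,
$$B_{0,s}+\sum_{i=1}^dc_iB_{i^2L,s}=\mathbb E\big[a_s\,\Phi\big((1-\alpha_s)^L\big)\mid G_s\big].\tag{3}$$

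To bound the right side, fix $(O,Z,v,\omega)$ with $j_s\ne\bot$. Let $\beta$ be the probability that one evaluation on a uniform vector queries $j_s$. A run consists of two evaluations whose inputs are each uniform, so $\alpha_s\le2\beta$. The evaluations in $\Gamma$ all miss $j_s$ with probability $(1-\beta)^N\le e^{-\alpha_sN/2}$, and otherwise $a_s=0$. By Jensen's inequality and Lemma 2, the right side of (3) has second moment at most $4^{-d}$.

Now apply the triangle inequality to (3), using (2) and the Cauchy–Schwarz bound $\sum_{i\le d}1/i\le\sqrt{2d}$:
$$\|B_0\|\le\sum_{i=1}^d\frac2i\sqrt{\frac{2\Delta}L}+\sqrt{2q4^{-d}}\le4\sqrt{\frac{d\Delta}L}+\sqrt{2q4^{-d}}.$$
By the choice of $L$ and $d$, each of the last two terms is at most $\sqrt{\kappa/128}$. Thus $\|B_0\|^2\le\kappa/32$, and (1) gives
$$H(Mv\mid Z,v,\Gamma)\le\kappa/16.$$

**Step 4: from one product to the matrix.** Let $e_1,\dots,e_n$ be the standard basis and let $e_0=0$. The $n+1$ products $M(v+e_i)$ determine $M$. Each $v+e_i$ is uniform and determines $v$. Therefore
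$$H(M\mid Z,\Gamma)\le\sum_{i=0}^nH\big(M(v+e_i)\mid Z,v,\Gamma\big)\le\frac{(n+1)\kappa}{16}\le\frac{n\kappa}8.$$
This proves Proposition 1. ∎

## 5 Lower Bounds for Secure Delegation

The server may read far more of the oracle than the client does. We show that, in a typical step, few of those reads concern anything that the client has kept secret.

### 5.1 Secret Addresses

Call an address *secret* at a given time if the client has queried it and the server has not. Let $V_i$ be the part of $V$ that precedes online step $i$.

**Lemma 3.** *In a protocol of size $S$ and client cost $t$, in either the bit or the word model, there is a step $i\le S$ with the following properties.*

1. *The number of client queries in step $i$, plus the number of distinct addresses that are secret at its start and are queried by the server during it, has expectation at most $2t+1$.*
2. *$H(A\mid V_i)\ge0.99\,n\kappa-1$.*

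*Proof.* An address ceases to be secret for good when the server queries it. Over all $S$ steps, the server therefore queries at most as many secret addresses as the client makes queries. The latter number has expectation at most $S+St$, including initialization. Adding the client's own online queries and averaging over $i$ proves the first property.

For the second, privacy lets us couple $A$ and $A'$, with the same $V$, so that they differ with probability at most $1/100$. By Fano's inequality,
$$n\kappa=H(A'\mid V)\le H(A\mid V)+H(A'\mid A)\le H(A\mid V)+1+n\kappa/100.$$
Finally, $V_i$ is a function of $V$. ∎

Fix this $i$. The *history* consists of $A$ and everything that happened before step $i$. Conditioned on the history, the oracle is uniform at all unqueried addresses. We may therefore take its values there from a uniform oracle $O'$ that is independent of the history.

A *replay* executes step $i$ from the parties' saved states, with a fresh uniform vector and fresh coins. Each oracle answer in a replay comes from $V_i$, from $O'$, or from a secret address. Replays are used only in the analysis, and we do not assume that privacy survives them.

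### 5.2 Protocols with Small Storage

*Proof of Theorem 2.* Let $Z$ be the pair of states before step $i$. A replay is an evaluator for $(O,Z,A)$ with $q=S$.

We first bound $I(O;Z)$. Distinct matrices agree on at most half of all vectors, since the kernel of their difference is a proper additive subgroup. Given $(O,Z)$, at most one matrix therefore agrees with the output of a replay with probability greater than $3/4$. By correctness and Markov's inequality, $A$ is such a matrix except with probability $1/(32n)$. Fano's inequality gives $H(A\mid O,Z)\le1+\kappa/32\le\kappa$. Since $A$ is uniform and independent of $O$,
$$I(O;Z)=H(Z)-H(Z\mid O)\le(n\kappa+r)-I(A;Z\mid O)\le r+\kappa.$$
By Proposition 1, a record $\Gamma$ of $N=O((1+r/\kappa)\lg^3S)$ replays satisfies $H(A\mid Z,\Gamma)\le n\kappa/8$.

Next we describe $(Z,\Gamma)$ to someone who knows $V_i$, the oracle $O'$, and the list $\Xi$ of the replays' vectors and coins. The server's state is determined by $V_i$. The client's state costs at most $n\kappa/4$ bits. For each replay, and for each secret address that it touches, we give the position of its first query to that address and the answer. This suffices to simulate every replay. By Lemma 3, these lists have a prefix-free encoding of expected length $O(N(t+1)\lg S)$.

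The pair $(O',\Xi)$ is independent of $(A,V_i)$. Consequently
$$0.99\,n\kappa-1\le H(A\mid V_i,O',\Xi)\le\frac{n\kappa}4+O\big(N(t+1)\lg S\big)+\frac{n\kappa}8.$$
Thus $N(t+1)\lg S=\Omega(n\kappa)$. Substituting the bound on $N$ proves the theorem. ∎

### 5.3 Protocols over Large Fields

Over a large field there are so many vectors that many of them must be answered from the same few private words. The compression step below follows [CGL15].

*Proof of Theorem 3.* Let $P$ consist of the secret addresses and the client's memory cells before step $i$. Then $|P|\le S^2+S$, so $|P|+1\le S^3$.

A *trial* is a replay with its own independent copy of $O'$. Put $\tau=\lceil8(2t+1)\rceil$. Call a trial *good* if its output is correct and it reads at most $\tau$ members of $P$. By correctness, Lemma 3 and Markov's inequality, a trial is good with probability at least $3/4$. Call a history *good* if, conditioned on it, a trial is good with probability at least $1/2$. The history is then good with probability at least $1/2$.

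Fix a good history. There are at most $S^{3\tau}$ subsets of $P$ of size at most $\tau$. For one such subset $C$, a trial is good and reads no member of $P$ outside $C$ with probability at least
$$p=\tfrac12S^{-3\tau}.$$
Call such a trial *successful*. If $p<2|R|^{-n/2}$, then $\tau\lg S=\Omega(nb)$ and the theorem follows. Assume from now on that $p\ge2|R|^{-n/2}$.

Let $\Xi$ be an infinite list of independent choices of a trial's vector, coins and oracle, independent of the history. Scan the list and select $\lceil n/2\rceil$ successful trials whose vectors are linearly independent. Before each selection, the selected vectors span a space of dimension at most $n/2$. Each further trial is thus selected with probability at least $p-|R|^{-n/2}\ge p/2$. The gaps between selected trials have expectation at most $2/p$. A positive integer $g$ has a prefix-free code of length at most $2\lg g+1$, so by Jensen's inequality each gap costs $O(\tau\lg S)$ bits in expectation.

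Define a hint whose first bit says whether the history is good. If it is, the hint continues with:

- the contents of $C$, in a fixed order;
- the gaps between the selected trials;
- for each selected trial, and each member of $C$ that it reads, the position of the first such read and the member's index in $C$.

The hint has a prefix-free encoding of expected length $O(\tau b+n\tau\lg S)$.

When the history is good, $V_i$, $\Xi$ and the hint suffice to simulate the selected trials. This determines $A$ on a subspace of dimension at least $n/2$, which leaves at most $n^2b/2$ bits of entropy. The history is good with probability at least $1/2$, so Lemma 3 gives
$$0.99\,n^2b-1\le H(A\mid V_i,\Xi)\le\tfrac34n^2b+O(\tau b+n\tau\lg S).$$
Hence $\tau=\Omega\big(n^2b/(b+n\lg S)\big)$, which is the stated bound. ∎

## 6 A Matching Scheme for Tall Matrices

We now prove Theorem 4. The trapdoor stores sums that contain one term for every possible query vector, each term being the product of that vector with a row of $M$. For a given $v$, the multiplier reads a small set of rows. The sums are arranged so that each missing entry of $Mv$ is the only unknown term in one of them.

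### 6.1 Scheme Structure

Put $c=nb$ and $\ell=kc$, so that $|R^n|=2^c$. We assign to each $u\in R^n$ a word $y_u\in[6k]^\ell$, in such a way that the words of distinct vectors agree in fewer than $c$ positions. A uniform word agrees with a given word in at least $c$ positions with probability at most
$$\binom\ell c(6k)^{-c}\le(e/6)^c<2^{-c}.$$
A deterministic greedy search therefore finds all $2^c$ words.

Index rows by the group $G=(\mathbb Z/\ell\mathbb Z)^{[\ell]\times[6k]}$, whose size is $m_0=\ell^{6k\ell}=(knb)^{6k^2nb}$. Assume for now that $m=m_0$. For $v\in R^n$, define the *level* of $x\in G$ by
$$h_v(x)=\sum_{i=1}^\ell x_{(i,\,y_v(i))}\bmod\ell\ \in\{0,\dots,\ell-1\},$$
and let $T_v=\{x:h_v(x)<2c\}$. The level is a surjective homomorphism to $\mathbb Z/\ell\mathbb Z$, so $|T_v|=2m_0/k$.

For $u\in R^n$ and $2\le a<k$, let $s_{u,a}\in G$ have entry $1$ at the positions $(i,y_u(i))$ with $i\le ac$, and entry $0$ elsewhere. Then
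$$h_v(s_{v,a})=ac,\qquad 0\le h_v(s_{u,a})<c\quad\text{for }u\ne v.\tag{4}$$
Write $M_x$ for row $x$ of $M$.

> **Protocol 1: Trapdoored-Matrix scheme for tall matrices**
>
> **Generation:**
> 1. Sample a uniform $\lambda$-bit key.
> 2. Read the entries of $M$ from the oracle, at distinct addresses prefixed by the key.
> 3. For every $z\in G$ and $2\le a<k$, compute
> $$\sigma_a(z)=\sum_{u\in R^n}M_{z+s_{u,a}}\,u.$$
> 4. Output $M$. The trapdoor consists of the key and all $\sigma_a(z)$.
>
> **Multiplication by $v$:**
> 1. For each $x\in T_v$, read $M_x$ and compute $M_xv$.
> 2. For each $x\notin T_v$, put $a=\lfloor h_v(x)/c\rfloor$ and $z=x-s_{v,a}$. Compute
> $$M_xv=\sigma_a(z)-\sum_{u\ne v}M_{z+s_{u,a}}\,u.$$

### 6.2 Security and Correctness

If $x\notin T_v$, then $2\le a<k$, and (4) gives $h_v(z)<c$. For every $u\ne v$, it also gives $h_v(z+s_{u,a})<2c$. Thus every row in the last sum was read in the first step. The one remaining term of $\sigma_a(z)$ is $M_{z+s_{v,a}}v=M_xv$, so the output is correct.

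Until a distinguisher queries an address prefixed by the key, its view is the same as if $M$ were uniform and independent of the oracle. In that experiment the key is independent of the view. A distinguisher making $Q$ queries therefore has advantage at most $Q2^{-\lambda}$.

### 6.3 Performance

The trapdoor has $(k-2)m_0b+\lambda$ bits, and a multiplication reads $2m_0nb/k$ oracle bits. For $m\ge m_0$, split the rows into blocks of $m_0$, pad the last block with zero rows, and use one key for all blocks. Padding at most doubles the number of rows. Both $2^c$ and $(6k)^\ell$ are at most $m_0$, so all computations, including the greedy search, take polynomial time. This proves Theorem 4. ∎

The scheme also shows that $\max(r,t)=\Omega(n^2)$ is false for square matrices.

**Corollary 2.** *For a fixed ring of size a power of two and $\lambda\le n$, there is an error-free $n\times n$ scheme with the security of Theorem 4 and*
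$$r,\ t=O\!\left(n^2\left(\frac{\lg\lg n}{\lg n}\right)^{1/4}\right).$$

*Proof.* Split the columns into blocks of width $n'$, padding with zero columns if necessary. Apply the scheme to each block with $k=\lceil\sqrt{n'}\rceil$, a common key and disjoint addresses, and add the results. Here $\lg m_0=O(n'^2\lg n')$, so we may take $n'=\Theta(\sqrt{\lg n/\lg\lg n})$. Both total costs are $O(n^2/\sqrt{n'})$. ∎

## 7 Conclusion and Further Questions

The efficiency that LPN gives to trapdoored matrices and delegated linear algebra cannot be reproduced by fully black-box use of a one-way function. Constructions that use the code or algebraic structure of a function are not restricted by our results.

Two quantitative gaps remain. First, for square matrices over $\mathbb F_2$, the optimal value of $\max(r,t)$ lies between $\tilde\Omega(n^{3/2})$ and $n^2/(\lg n)^{1/4-o(1)}$. Any data structure that stores its matrix verbatim becomes a scheme when the matrix is read from the oracle. A larger lower-bound exponent would therefore improve on [CKL18], and Theorem 4 shows that its proof must use the fact that the matrix is not very tall. Second, over small rings we have no nontrivial bound for protocols whose storage exceeds the matrix size by a constant factor. It would also be interesting to know whether the savings of Theorem 4 can be achieved in running time.

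## References

[BCH+25] F. Benhamouda, C. Chen, S. Halevi, Y. Ishai, H. Krawczyk, T. Mour, T. Rabin, A. Rosen. Encrypted matrix-vector products from secret dual codes. IACR ePrint 2025/858.

[BEK99] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.

[BJN26] M. Braverman, A. Jain, S. Newman. Optimal marginal mixing for transvection-based trapdoored matrices over large fields. arXiv:2611.05573.

[BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.

[BN25] M. Braverman, S. Newman. Practical secure delegated linear algebra with trapdoored matrices. TCC 2025.

[CGL15] R. Clifford, A. Grønlund, K. G. Larsen. New unconditional hardness results for dynamic and online problems. FOCS 2015.

[CKL18] D. Chakraborty, L. Kamma, K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. STOC 2018.

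[FLN+02] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. STOC 2002.

[GGKT05] R. Gennaro, Y. Gertner, J. Katz, L. Trevisan. Bounds on the efficiency of generic cryptographic constructions. *SIAM J. Comput.*, 2005.

[GLSS15] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-k families of functions. *Random Struct. Algorithms*, 2015.

[HL26] M. Hhan, H. Lee. Trapdoored Clifford operators and applications. arXiv:2610.01848.

[IR89] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

[LMW25] W.-K. Lin, E. Mook, D. Wichs. Black box crypto is useless for doubly efficient PIR. EUROCRYPT 2025.

[MN14] M. A. Maddah-Ali, U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 2014.

[NR20] S. Natarajan Ramamoorthy, C. Rashtchian. Equivalence of systematic linear data structures and matrix rigidity. ITCS 2020.

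[RTV04] O. Reingold, L. Trevisan, S. Vadhan. Notions of reducibility between cryptographic primitives. TCC 2004.

[Sot16] A. Sotiraki. Authentication protocol using trapdoored matrices. Master's thesis, MIT, 2016.

[STD17] K. Shanmugam, A. M. Tulino, A. G. Dimakis. Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs. ISIT 2017.

[VZ26] V. Vaikuntanathan, O. Zamir. Improving algorithmic efficiency using cryptography. SODA 2026; arXiv:2502.13065.

## Appendix A: Proof of Lemma 2

Put
$$\Phi(z)=\binom{2d}d^{-1}\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}z^{i^2}.$$
Its constant term is $1$, and its other coefficients $c_i=2(-1)^i\binom{2d}{d+i}/\binom{2d}d$ satisfy $|c_i|\le2$.

The $2d$th finite difference annihilates polynomials of degree less than $2d$. For $k<d$, the expression $\binom{i^2}k$ is such a polynomial in $i$, so
$$\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}\binom{i^2}k=0.$$
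Hence the terms of degree less than $d$ in $\Phi(1-y)$ cancel.

For $y\in[0,1]$ and an integer $0\le a\le d^2$, Taylor's theorem gives
$$\Big|(1-y)^a-\sum_{k<d}\binom ak(-y)^k\Big|\le\binom ad y^d\le(edy)^d.$$
It follows that $|\Phi(1-y)|\le2d\,(edy)^d$.

Take $y=1-(1-\alpha)^L\le L\alpha$. The function $\alpha^{2d}e^{-\alpha N/2}$ is largest at $\alpha=4d/N$. Therefore
$$e^{-\alpha N/2}\,\Phi\big((1-\alpha)^L\big)^2\le4d^2(edL\alpha)^{2d}e^{-\alpha N/2}\le4d^2\Big(\frac{4d^2L}N\Big)^{2d}=4d^2\,16^{-d}\le4^{-d},$$
where the last step uses $4d^2\le4^d$ for integers $d\ge1$. ∎
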